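# Large-Contest Design without Knowing the Contestants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contests with a continuum of agents in which the designer can award at most a mass $k$ of prizes and sees only performances. She knows neither the agents' convex effort costs nor their distribution. When effort is observable and agents are ordered by marginal cost, one explicit allocation rule yields half of the aggregate effort available to a fully informed designer, in every equilibrium and up to an arbitrarily small additive loss. No allocation rule guarantees a larger share. In the same sense, the rule guarantees the whole informed optimum when costs are linear, and $3/7$ of it when costs are not ordered. Rank-order rules and rules with a bounded number of steps guarantee no positive share. When log performance is log effort plus log-concave noise, a designer who knows the noise distribution can guarantee a positive share that depends only on $k$. A designer who knows only that the noise is log-concave can guarantee none.

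## 1. Introduction

Large contests allocate research grants and university places, and their optimal design is increasingly well understood. The optimal rules, however, are computed from the contestants' costs of effort. A funding agency does not observe these costs, and a new technology can change them between one call and the next.

Valvassori Bolgè (2026) studies allocation rules under which an agent's chance of winning depends on his own performance and on the whole distribution of performances. In his *robust* contests the designer needs no information on costs, but effort is exogenous. In his contests with *endogenous* effort the agents respond to the rule, but its thresholds are tuned to their costs. This leaves a basic question open: *how much can a designer obtain when agents respond to her rule and she does not know who they are?*

We answer this question exactly for aggregate effort, when effort is observable and convex costs satisfy the usual single-crossing condition. The answer is one half of what a fully informed designer obtains.

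We construct a single rule, the *logarithmic rule*, that always has an equilibrium and reaches this share in every equilibrium, up to an additive loss that the designer can make as small as she likes (Theorem 1). It uses no prior and no bound on abilities. Conversely, no rule guarantees more than one half, even if all costs are known to be multiples of a common function (Theorem 2). Throughout, the designer may leave prizes unawarded.

The same rule guarantees the full optimum if costs happen to be linear, and $3/7$ of it for arbitrary heterogeneous convex costs. In contrast, rank-order contests and lotteries with a bounded number of tiers guarantee no positive share (Proposition 1).

We then ask which information the designer needs. Suppose she knows the common cost function but not the distribution of abilities. A continuous rule can then come arbitrarily close to the optimum for all distributions if and only if her objective is concave in the cost of effort (Theorem 3).

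Information about noise matters more. For aggregate effort, the guarantees survive small multiplicative noise with little loss (Proposition 2). For log-concave noise of arbitrary size, a positive share can be guaranteed if the noise distribution is known, and cannot be guaranteed otherwise (Theorem 4).

Section 2 constructs the rule. Sections 3 and 4 treat observable and noisy effort. Section 5 considers finitely many agents, and Section 6 concludes. Proofs are in the Appendix.

### Related Literature

Optimal contests for an informed designer are studied by Moldovanu and Sela (2001) and Letina, Liu and Netzer (2023), and for large populations by Olszewski and Siegel (2016, 2020). Our framework is that of Valvassori Bolgè (2026), which builds on Morgan, Tumlinson and Várdy (2022) and Azrieli and Chambers (2024). The informed designer's value is our benchmark.

Several papers look for robust rank-order contests. Chawla, Hartline and Sivan (2019) give a prior-independent approximation for the best submission when costs are linear. Drugov and Ryvkin (2025) consider identical agents and unknown noise of bounded entropy. Ryvkin and Wu (2026) consider loss-averse agents with an unknown cost function. We optimize over all allocation rules, with both the cost function and the heterogeneity unknown.

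The closest precedent for our constant is Chen et al. (2022). With a cash budget and a known population, they show that the best linear reward scheme obtains a tight one half of the optimum. Our designer does not know the population and cannot offer a probability above one, and our upper bound applies to every rule.

Segal (2003) and Goldberg et al. (2006) show that a seller can dispense with a prior by pricing each buyer from the others' reports. A contest has no reports, and the designer sees only efforts that are already sunk. Our impossibility results rely on this restriction. Feng and Hartline (2018) and Hartline and Taggart (2019) also study mechanisms without reports of types, the latter tuning them with samples of bids.

The proofs borrow several ideas. The logarithmic program is of the type introduced by Eisenberg and Gale (1959) and Kelly (1997). Bounding an optimum by the prices agents face in equilibrium is in the spirit of Hartline, Hoy and Taggart (2014). We account for effort unit by unit, as in Wilson's (1993) demand profiles, and our counterexamples start from the equal-revenue distribution of auction theory.

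## 2. The Logarithmic Rule

Fix $k\in(0,1)$. A *schedule* is a non-decreasing function $g:\mathbb R_+\to[0,1]$. We write $\Delta([0,B])$ for the probability measures on $[0,B]$, with the weak topology.

**Definition 1.** An *allocation rule* $q$ assigns a schedule $q(\cdot,\mu)$ to every probability measure $\mu$ on $\mathbb R_+$ with finite mean, in such a way that
$$\int q(x,\mu)\,d\mu(x)\le k .$$
It is *continuous* if it is jointly continuous on $[0,B]\times\Delta([0,B])$ for every $B$.

The designer values effort $x$ at $\pi(x)$. We assume that $\pi$ is continuous on $\mathbb R_+$ with $\pi(0)=0$, and twice continuously differentiable on $(0,\infty)$ with $\pi'>0$. *Aggregate effort* is the case $\pi(x)=x$.

Let $\pi$ be concave and fix a tolerance $\delta>0$. Given $\mu$, let $X\sim\mu$ and $Y=X+\delta$, and set
$$u(z)=\Pr(Y>z),\qquad M(z)=\mathbb E\big[\pi'(Y)\mathbb I_{\{Y>z\}}\big],\qquad A=\int_0^\infty M\,dz=\mathbb E[Y\pi'(Y)].$$
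Let $(\alpha,\beta)$ minimize the convex function
$$L(\alpha,\beta)=\alpha+\beta k-\int_0^\infty M(z)\log\big(\alpha+\beta u(z)\big)\,dz$$
over $\alpha\ge\pi(\delta)$ and $\beta\ge0$.

**Definition 2.** The *logarithmic rule* is
$$q_\delta(x,\mu)=\int_0^x s(z)\,dz,\qquad s(z)=\frac{M(z)}{\alpha+\beta u(z)} .$$

**Lemma 1.** *The minimizer $(\alpha,\beta)$ exists, is unique, and satisfies*
$$\alpha+\beta k\le A+\pi(\delta).\tag{1}$$
*Moreover, $q_\delta$ is a continuous allocation rule. If $X_n\sim\mu_n$, $X\sim\mu$ and $\mathbb E|X_n-X|\to0$, then $q_\delta(\cdot,\mu_n)\to q_\delta(\cdot,\mu)$ uniformly.*

To interpret the rule, ignore $\delta$. Minimizing $L$ is then dual to choosing the slope $s$ that maximizes $\int M\log s$ subject to $\int s\le1$ and $\int su\le k$. The first constraint says that a probability cannot exceed one, and the second is the budget. Their shadow prices are $\alpha$ and $\beta$.

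For aggregate effort, $\alpha=0$ gives the proportional rule $kx/\mathbb EX$ of Tullock (1980). As Azrieli and Chambers (2024) point out, such formulas can exceed one in a large contest. When this happens, $\alpha$ is positive and the logarithmic rule flattens gradually at the top.

## 3. Large Contests with Observable Effort

Agents are indexed by $i\in(0,1)$, and $I$ denotes a uniformly distributed index. We divide each agent's cost by his value for the prize. Facing a schedule $g$, agent $i$ then maximizes $g(x)-c_i(x)$ over $x\ge0$.

A *population* is a measurable family of convex functions $c_i:\mathbb R_+\to\mathbb R_+$ with $c_i(0)=0$, such that $c_i(B)>1$ for all $i$ and some $B<\infty$. The designer does not know $B$. We write $c_i'$ for the right derivative. A population is

- *ordered* if $c_i'\le c_j'$ everywhere whenever $i<j$;
- *separable* if $c_i=c/\theta_i$, with abilities $\theta_i>0$ non-increasing in $i$;
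- *linear* if it is separable with $c(x)=x$.

Each class contains the next. Only the distribution of cost functions matters, so we relabel agents freely.

A *response* to $g$ is a random effort $X$, jointly distributed with $I$, that almost surely maximizes $g-c_I$. Every response satisfies $X\le B$. An *equilibrium* of $q$ is a response $X$ to $q(\cdot,\mu)$ whose distribution is $\mu$. It gives the designer $\Pi=\mathbb E\pi(X)$.

A designer who knows the population, and who can select the equilibrium, obtains
$$\Pi^*=\sup\big\{\mathbb E\pi(\hat X):\ h\text{ is a schedule},\ \hat X\text{ is a response to }h,\ \mathbb Eh(\hat X)\le k\big\}.$$

**Definition 3.** A rule *guarantees the share $\rho$ up to $b$* on a class of populations if every population in the class has an equilibrium and every equilibrium satisfies $\Pi\ge\rho\,\Pi^*-b$. It *guarantees $\rho$* if this holds for some finite $b$.

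### 3.1. Robust Contests with Endogenous Effort

The next two theorems are our main result.

**Theorem 1.** *Let $\pi$ be concave and $\delta>0$. The logarithmic rule has an equilibrium for every population. In every equilibrium:*

*(i) if the population is ordered, then $\Pi^*\le2\Pi+3\pi(\delta)$;*

*(ii) if the population is linear, then $\Pi^*\le\Pi+2\pi(\delta)$;*

*(iii) if $\pi(x)=x$, then $\Pi^*\le\frac73\Pi+\frac83\delta$ for every population.*

**Theorem 2.** *Let $\pi(x)=x$. For every $k\in(0,1)$, no allocation rule, continuous or not, guarantees a share $\rho>1/2$ on separable populations. Hence the largest share that can be guaranteed is exactly $1/2$, on separable as well as on ordered populations.*

For intuition, consider aggregate effort. Each agent stops where his marginal cost has reached the slope of the schedule. Under the logarithmic rule, this reveals that at most a mass $v$ of agents would supply more effort at a slope below $v/(\alpha+\beta v)$.

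Now suppose an informed designer buys one more unit from a mass $v$ of agents. She uses up at least $v/(\alpha+\beta v)$ of the probability range and, with ordered agents, $v$ times as many prizes. At the shadow prices $\alpha$ and $\beta$, this costs exactly $v$. Her resources are worth $\alpha+\beta k\approx\Pi$, so she can buy at most $\Pi$ additional units.

With linear costs she must also pay for the effort already supplied, and she gains nothing. With convex costs that effort may have been almost free, in which case she can double it. Theorem 2 shows that no rule can exclude this possibility.

### 3.2. Tiers and Ranks

A rule has *at most $m$ steps* if each of its schedules takes at most $m+1$ values. The thresholds and probabilities may depend on $\mu$ in any way.

A *rank-order rule* is given by a fixed non-increasing $r:[0,1]\to[0,1]$ with $\int r\le k$. Here $q(x,\mu)$ is the average of $r$ between $\mu((x,\infty))$ and $\mu([x,\infty))$, or the value of $r$ at that point if the two coincide.

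**Proposition 1.** *Let $\pi(x)=x$ and fix $m$. No rule with at most $m$ steps, and no rank-order rule, guarantees a positive share on linear populations.*

Thus the optimality of a few tiers depends on the designer knowing where to place them.

### 3.3. A Known Cost Function

Suppose the designer knows that $c_i=c/\theta_i$ for a given convex $c$, twice continuously differentiable with $c'>0$ on $(0,\infty)$. Only the abilities are unknown. Let $\psi=\pi\circ c^{-1}$. We no longer assume that $\pi$ is concave.

**Theorem 3.** *The following are equivalent:*

*(i) for every $b>0$, some continuous rule guarantees the share $1$ up to $b$ on all populations of the form $c/\theta_i$;*

*(ii) $\psi$ is concave.*

For aggregate effort, $\psi=c^{-1}$ is concave. Ignorance of abilities alone is therefore essentially free, and the factor of two comes from also not knowing the cost function.

When $\psi$ is not concave, the optimal outcome can jump as the distribution of abilities varies. A continuous rule then has an equilibrium at an intermediate outcome, which is strictly worse.

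## 4. Large Contests with Noisy Performance

In this section $\pi(x)=x$. As in Morgan, Tumlinson and Várdy (2022), effort $x$ produces performance $x\xi$, where $\xi=e^\epsilon$ is independent noise.

A schedule $g$ on performance induces the schedule $P_g(x)=\mathbb Eg(x\xi)$ on effort. An equilibrium of $q$ is a response $X$ to $P_{q(\cdot,\nu)}$, where $\nu$ is the distribution of $X\xi$. The informed value $\Pi^*_\xi$ is defined like $\Pi^*$, using only schedules of the form $P_h$. Hence $\Pi^*_\xi\le\Pi^*$.

### 4.1. Small Noise

For $\lambda\ge1$, let $q_{\delta,\lambda}(\cdot,\nu)=q_\delta(\cdot,\nu_\lambda)$, where $\nu_\lambda$ is the distribution of $\lambda$ times performance. This rule does not depend on the noise distribution.

**Proposition 2.** *Let $\mathbb E\xi=1$, let $\tilde\xi$ be an independent copy of $\xi$, and set $\gamma=\mathbb E[\xi\,\mathbb I_{\{\xi\le\lambda\tilde\xi\}}]$. For every population, $q_{\delta,\lambda}$ has an equilibrium. In every equilibrium, with $Q=(\lambda\Pi+2\delta)/\gamma$,*
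$$\Pi^*_\xi\le\Pi^*\le\begin{cases}Q&\text{for linear populations,}\\ \Pi+Q&\text{for ordered populations,}\\ \Pi+\frac43Q&\text{for all populations.}\end{cases}$$

For fixed $\lambda>1$, $\gamma$ tends to one as $\xi$ tends to one in probability. Taking $\lambda$ close to one, the shares of Theorem 1 are approached uniformly over populations as noise vanishes.

### 4.2. Noise of Arbitrary Size

Suppose now that $\epsilon$ has a log-concave density. Its characteristic function is real analytic and so has isolated zeros. A designer who knows the density can therefore recover the distribution of effort from that of performance. In part (i) below we let her schedule depend on the former.

**Theorem 4.**

*(i) There is an absolute constant $C$ with the following property. For every log-concave noise density and every $\delta>0$, there is a rule under which every population has an equilibrium and every equilibrium satisfies*
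$$\Pi^*_\xi\le\frac Ck\,(\Pi+\delta).$$

*(ii) For every allocation rule and all $\rho>0$ and $b<\infty$, there are a log-concave noise density with $\mathbb E\xi=1$, an ordered population and an equilibrium such that $\Pi<\rho\,\Pi^*_\xi-b$.*

The constant in (i) is large, and we make no claim that the dependence on $k$ is sharp. The point is that the bound depends neither on the population nor on the shape or size of the noise.

The reason for (ii) is that dispersed performances may come from dispersed effort or from luck. Different explanations call for incentives at different performance levels, and no schedule is steep at all of them.

## 5. Extension to Finitely Many Agents

Return to observable effort and concave $\pi$. Let $n$ agents privately draw independent uniform indices. Agent $j$ wins with probability $q_\delta(x_j,\mu_n)$, where $\mu_n$ is the empirical distribution of efforts. These probabilities sum to at most $kn$, so a lottery with at most $\lceil kn\rceil$ winners implements them.

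**Proposition 3.** *Fix a population and a sequence of Bayes–Nash equilibria with $n\to\infty$. Every limit point of $\frac1n\sum_j\mathbb E\pi(X_j)$ is the payoff $\Pi$ of an equilibrium of the large contest, and so satisfies the bounds of Theorem 1.*

The benchmark remains appropriate. In a symmetric equilibrium of an anonymous monotone contest with at most $kn$ expected winners, each agent responds to his interim winning probability. The payoff per agent is therefore at most $\Pi^*$.

## 6. Conclusion

With observable effort and ordered convex costs, a designer who knows nothing else about the contestants can guarantee one half of the optimal aggregate effort, and no more. The rule that does so uses performance levels as well as ranks, and it rewards additional effort at every level that agents choose.

Two constants remain undetermined. Without single crossing, the best share lies between $3/7$ and $1/2$. With known log-concave noise, we do not know how the best share depends on $k$.

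## Appendix A. Proofs

We use the following existence theorem.

**Theorem A** (Mas-Colell, 1984). *Let $S$ be a compact metric space, and let $\mathcal U$ be the space of continuous functions on $S\times\Delta(S)$ with the supremum norm. For every Borel probability measure on $\mathcal U$, there is a probability measure $\tau$ on $\mathcal U\times S$ with that first marginal under which, for almost every $(f,x)$, the action $x$ maximizes $f(\cdot,\tau_S)$. Here $\tau_S$ is the second marginal.*

Take $S=[0,B]$. It follows that every population has an equilibrium whenever the winning probability is jointly continuous in effort and in the distribution of effort.

### A.1. Proof of Lemma 1

**Step 1. The minimizer.** We have $0\le M\le\pi'(\delta)u$, so $M$ is bounded and integrable. The function $L$ is continuous and at least $\alpha+\beta k-A\log(\alpha+\beta)$, so it has a minimizer.

By strict concavity of the logarithm, any two minimizers have the same $\alpha+\beta u$ almost everywhere on $\{M>0\}$. They then have the same $\alpha+\beta k$. Since $u=1$ and $M>0$ on $[0,\delta)$, they also have the same $\alpha+\beta$. As $k\ne1$, they coincide.

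**Step 2. Feasibility.** The partial derivatives of $L$ are $1-\int s$ and $k-\int su$. At the minimizer both are non-negative. The first vanishes unless $\alpha=\pi(\delta)$, and the second vanishes unless $\beta=0$. Hence $q_\delta\le1$ and
$$\int q_\delta\,d\mu=\int s(z)\Pr(X>z)\,dz\le\int su\le k .$$
Since $A=\int s(\alpha+\beta u)$, we also obtain
$$\alpha+\beta k-A=\alpha\Big(1-\int s\Big)+\beta\Big(k-\int su\Big)\le\pi(\delta).$$

**Step 3. Continuity.** If $\mathbb E|X_n-X|\to0$, then $u_n\to u$ in $L^1$, and
$$\int|M_n-M|\le\pi'(\delta)\,\mathbb E|X_n-X|+\mathbb E\big[Y|\pi'(Y_n)-\pi'(Y)|\big]\to0 .$$
Thus $L_n\to L$ uniformly on bounded sets. The minimizers are bounded by (1), so by uniqueness they converge to $(\alpha,\beta)$. All denominators are at least $\pi(\delta)$, so $s_n\to s$ in $L^1$ and the schedules converge uniformly.

On $\Delta([0,B])$, weak convergence implies $L^1$ convergence of quantile functions. Hence $q_\delta$ is continuous. ∎

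### A.2. Proof of Theorem 1

We begin with two lemmas. In both, $\varphi:[0,1]\to\mathbb R_+$ is continuous and strictly increasing with $\varphi(0)=0$. Moreover, $\hat X$ is a response to a schedule $h$, and $\hat u(z)=\Pr(\hat X>z)$.

**Lemma 2** (The price of effort). *Let the population be ordered, and let $u_0:\mathbb R_+\to[0,1]$ be measurable. Suppose that $c_v'(z)\ge\varphi(v)$ whenever $u_0(z)<v<1$. Then, with $Z=\{\hat u>u_0\}$,*
$$\int_Z\varphi(\hat u)\,dz\le1,\qquad\int_Z\hat u\,\varphi(\hat u)\,dz\le\mathbb Eh(\hat X).$$

*Proof.* Let $S$ be the set of efforts that are optimal for some agent under $h$. We claim that if $y\in S$, $z<y$ and $0<v<\Pr(\hat X\ge y)$, then
$$h(y)-h(z)\ge c_v(y)-c_v(z).\tag{2}$$
Let $y$ be optimal for agent $j$. If $j\ge v$, then (2) follows from his optimality and the ordering.

Suppose $j<v$. Since $\Pr(\hat X\ge y)>\Pr(I<v)$, some agent $i\ge v$ has an optimal effort $x\ge y$. Then
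$$h(x)-h(y)\le c_j(x)-c_j(y)\le c_i(x)-c_i(y),\qquad h(x)-h(z)\ge c_i(x)-c_i(z).$$
Subtracting gives $h(y)-h(z)\ge c_i(y)-c_i(z)$, which implies (2).

Fix $\eta>0$. Since $\hat X\in S$ almost surely, a sufficiently fine choice of quantiles gives a finite set $S_\eta\subseteq S$ such that $\hat X$ lies in any open interval missing $S_\eta$ with probability at most $\eta$.

Given a positive $y\in S$, let $0=y_0<\dots<y_p=y$ consist of $0$, $y$ and the points of $S_\eta$ between them. Put $v_l=\Pr(\hat X\ge y_l)-\eta$. On $[y_{l-1},y_l)$ we have $v_l\ge\hat u-2\eta$.

Let $Z_\eta=\{\hat u-2\eta>u_0\}$. If $Z_\eta$ meets $[y_{l-1},y_l)$, then $v_l>0$, and (2) gives
$$h(y_l)-h(y_{l-1})\ge\int_{y_{l-1}}^{y_l}c'_{v_l}\,dz\ge\int_{Z_\eta\cap[y_{l-1},y_l)}\varphi(\hat u-2\eta)\,dz .$$
Otherwise the last integral is zero and is still a lower bound. Summing over $l$ and letting $\eta\downarrow0$, we get
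$$h(y)\ge\int_{Z\cap[0,y]}\varphi(\hat u)\,dz\qquad\text{for all }y\in S .$$
The first inequality follows because $h\le1$ and $\hat u=0$ beyond $\sup S$. For the second, set $y=\hat X$ and take expectations. ∎

**Lemma 3** (Revealed marginal costs). *Let $X\sim\mu$ be a bounded random effort, jointly distributed with $I$. Put $U=\mu([X,\infty))$ and $u_0(z)=\Pr(X>z)$. Suppose that*
$$c_I'(X)\ge\varphi(U)\quad\text{almost surely.}\tag{3}$$

*(a) If the population is ordered, the hypothesis of Lemma 2 holds with this $u_0$. If it is linear, the hypothesis holds with $0$ in place of $u_0$.*

*(b) Let $\varphi(v)=v/(\alpha+\beta v)$ for some $\alpha>0$ and $\beta\ge0$, and let $\mathbb Eh(\hat X)\le k$. Then, for any population,*
$$\mathbb E\hat X\le\mathbb EX+\tfrac43(\alpha+\beta k).$$

*Proof.* We use two facts. First, $\Pr(U\le t)\le t$ for all $t\in[0,1]$. Second, $U>u_0(z)$ implies $X\le z$.

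(a) Let $u_0(z)<t<v$. The event $\{I\le v,\ U>t\}$ has positive probability. On it $X\le z$, so
$$c_v'(z)\ge c_I'(z)\ge c_I'(X)\ge\varphi(t).$$
Now let $t\uparrow v$. With linear costs $c_I'(z)=c_I'(X)$ for all $z$, so the restriction $t>u_0(z)$ is not needed.

(b) Take $X$ and $\hat X$ conditionally independent given $I$. Let $Z=\{\hat u>u_0\}$ and $m=\hat u-u_0$.

*The probability constraint.* This part is a variant of F. Riesz's rising sun argument. Fix $\rho\in(0,1)$. For $z\in Z$, choose $t\in(u_0(z),\hat u(z))$ with $\varphi(t)\ge\rho\varphi(\hat u(z))$. The event $\{\hat X>z,\ U>t\}$ has positive probability. On it $X\le z$, so
$$h(\hat X)-h(z)\ge c_I(\hat X)-c_I(z)\ge\rho\,\varphi(\hat u(z))\,(\hat X-z).\tag{4}$$

For compact $K\subseteq Z$, define
$$D(z)=h(z)-\rho\int_{K\cap[0,z]}\varphi(\hat u).$$
Every $z$ has some $z^+>z$ with $D(z^+)\ge D(z)$. For $z\in K$ this follows from (4), because $\varphi(\hat u)$ is non-increasing. For $z\notin K$ it holds because the integral is locally constant.

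The set $\{D\ge0\}$ therefore contains $0$ and has no largest element. Since $h$ is non-decreasing, it also contains the limit of each of its bounded increasing sequences. Hence it is unbounded, and $\rho\int_K\varphi(\hat u)\le1$. Taking the supremum over $K$ and $\rho$,
$$\int_Z\varphi(m)\,dz\le\int_Z\varphi(\hat u)\,dz\le1.\tag{5}$$

*The budget constraint.* Let $\Phi(v)=\int_0^v\varphi$. Any event $E$ of probability at least $v$ satisfies
$$\mathbb E[\varphi(U)\mathbb I_E]=\int_0^1\Pr(E,\,U>t)\,d\varphi(t)\ge\int_0^v(v-t)\,d\varphi(t)=\Phi(v).$$
By optimality and (3), $h(\hat X)\ge\varphi(U)(\hat X-X)^+$. Also, $\Pr(X\le z<\hat X)\ge m(z)$. Therefore
$$k\ge\int_0^\infty\mathbb E\big[\varphi(U)\mathbb I_{\{X\le z<\hat X\}}\big]\,dz\ge\int_Z\Phi(m)\,dz.\tag{6}$$

*Combining the two.* If $\beta=0$, then $\alpha\varphi(m)=m$. Otherwise put $t=\beta m/\alpha$, which is positive on $Z$. Using $\log(1+t)\le t/\sqrt{1+t}$,
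$$\frac{\alpha\varphi(m)+\beta\Phi(m)}{m}=1+\frac1{1+t}-\frac{\log(1+t)}t\ge1+\frac1{1+t}-\frac1{\sqrt{1+t}}\ge\frac34 .$$
By (5) and (6), $\mathbb E\hat X-\mathbb EX\le\int_Zm\le\frac43(\alpha+\beta k)$. ∎

*Proof of Theorem 1.* Existence follows from Lemma 1 and Theorem A. Let $X$ be an equilibrium, and let $\hat X$ be a response to $h$ with $\mathbb Eh(\hat X)\le k$.

**Step 1. Condition (3) holds.** Let $x(\cdot)$ be the non-increasing quantile function of $X$ on $(0,1)$, and define
$$H(v)=\int_0^v\pi'(x(t)+\delta)\,dt,\qquad\varphi(v)=\frac{H(v)}{\alpha+\beta v}.$$
The integrand is positive and non-decreasing, so $H(v)/v$ is positive and non-decreasing. Since $v/(\alpha+\beta v)$ is strictly increasing, so is $\varphi$. Moreover $M=H(u)$, and hence $s=\varphi(u)$.

For $z<X+\delta$ we have $u(z)\ge U$. The schedule thus has slope at least $\varphi(U)$ on $[X,X+\delta)$, and optimality of $X$ gives (3).

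**Step 2. Linearizing the objective.** Let $\hat x(\cdot)$ be the non-increasing quantile function of $\hat X$. By concavity,
$$\pi(\hat x(v))\le\pi(x(v)+\delta)+\pi'(x(v)+\delta)\big(\hat x(v)-x(v)-\delta\big).$$
Integrating over $v$ and applying Fubini's theorem,
$$\mathbb E\pi(\hat X)\le\mathbb E\pi(Y)+\int_0^\infty\big[H(\hat u)-H(u)\big]\,dz.\tag{7}$$
Concavity and $\pi(0)=0$ also give $\int H(u)=A\le\mathbb E\pi(Y)\le\Pi+\pi(\delta)$.

**Step 3. The bounds.** For an ordered population, Lemmas 2 and 3(a) and inequality (1) give
$$\int_ZH(\hat u)\,dz=\int_Z(\alpha+\beta\hat u)\varphi(\hat u)\,dz\le\alpha+\beta k\le A+\pi(\delta).$$
Outside $Z$ we have $\hat u\le u_0\le u$. The integral in (7) is therefore at most $A+\pi(\delta)$, which proves (i).

For a linear population we may take $Z=\{\hat u>0\}$. Since $\int H(u)=A$, the integral in (7) is at most $\pi(\delta)$, which proves (ii).

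If $\pi(x)=x$, then $H(v)=v$ and $\alpha+\beta k\le\Pi+2\delta$. Lemma 3(b) gives (iii). ∎

### A.3. Proof of Theorem 2

Suppose $q$ guarantees $\rho\in(1/2,1]$ up to $b$ on separable populations.

**Step 1. An equal-revenue population.** Fix $N>0$ and an integer $n\ge\max\{4,2/k\}$. Consider the linear population with types $j=0,\dots,n$, where type $j$ has ability $\theta_j=Nn^j$ and the types $j,\dots,n$ together have mass $n^{-j}$. Then $c_v'\ge v/N$. By Lemma 2 with $\varphi(v)=v/N$ and $u_0=0$, every response to every schedule has mean at most $N$.

Let $X$ be an equilibrium. Then $\Pi\le N$ and $X\le\theta_n$. Adding the incentive constraints of two agents shows that higher types exert weakly higher effort.

Choose $j\ge1$ such that type $j$ contributes at most $N/n$ to $\mathbb EX$. Choose $a\ge0$ such that, almost surely, $X\le a$ for the types below $j$ and $X\ge a$ for the others.

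**Step 2. A separable population with the same equilibrium.** Let
$$T=a+(1-2/n)\theta_j,\qquad\Lambda(z)=\min\{z,a\}+(z-T)^+ .$$
For $t>0$, take the common cost function $c(x)=\int_0^xe^{t\Lambda(z)}dz$. To an agent with old ability $\theta$ and effort $X$, give the new ability $\theta e^{t\Lambda(X)}$. The new abilities are bounded, so this defines a separable population.

The agent's new marginal cost at $z$ is $e^{t(\Lambda(z)-\Lambda(X))}/\theta$. It is at most $1/\theta$ below $X$ and at least $1/\theta$ above $X$. Hence $X$ remains optimal for him, and $X$ remains an equilibrium.

**Step 3. The informed designer.** Offer the new population the schedule
$$h(z)=(1-1/n)\,\mathbb I_{\{z\ge T\}}+\tfrac1n\min\{z/\theta_n,1\}.$$
It is upper semicontinuous, so each agent has a least optimal effort $\hat X$. Put $\eta=N/(2n)$. For all large $t$, the following hold.

- *Types below $j$ choose $\hat X<T$.* Reaching $T$ costs them at least $(T-a)/\theta_{j-1}=n-2>1$. Consequently $\mathbb Eh(\hat X)\le n^{-j}+1/n\le k$.
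- *The other types choose $\hat X\ge T$.* For them $\Lambda(X)\ge a$, so reaching $T$ costs at most $(1/t+T-a)/\theta_j<1-1/n$.
- *Every agent chooses $\hat X\ge X-2\eta$.* Suppose not. The interval $[\hat X,X]$ lies in $[0,a]$ or in $[T,\infty)$, where $\Lambda$ has slope one. On $[\hat X,X-\eta]$ the marginal cost is then at most $e^{-t\eta}/\theta_0$. This is below the marginal reward $1/(n\theta_n)$, a contradiction.

Type $j$ has mass at least $(1-1/n)n^{-j}$. It now supplies at least $(1-3/n)N$, in place of at most $N/n$. The other types lose at most $2\eta=N/n$ in total. Therefore $\Pi^*\ge\Pi+(1-5/n)N$.

Since $\Pi\le N$,
$$\rho\,\Pi^*-\Pi\ge(2\rho-1-5/n)N .$$
Choosing first $n$ and then $N$ large makes this exceed $b$, a contradiction. The last sentence of the theorem follows from Theorem 1(i). ∎

### A.4. Proof of Proposition 1

*Steps.* Take the population in Step 1 of A.3, with $n\ge2m+2$, and an equilibrium $X$. An optimal effort is the least point of a level set of the schedule, so $X$ takes at most $m+1$ values.

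Efforts are sorted by type. Hence one of the $m+1$ pairs of types $(1,2),\dots,(2m+1,2m+2)$ pools on a single effort. Call this pair $(j,j+1)$ and raise the ability of type $j$ to $\theta_{j+1}$. Then $X$ is still an equilibrium, with $\Pi\le N$.

The schedule $\mathbb I_{\{x\ge\theta_{j+1}\}}$ now yields $\theta_{j+1}n^{-j}=nN$ and uses $n^{-j}\le k$ prizes. Thus $\rho\Pi^*-\Pi\ge(\rho n-1)N$, which is unbounded for every $\rho>0$.

*Ranks.* Let a mass $\eta<k$ of agents have ability $\theta>1$, and let the rest have ability one. Then $\Pi^*\ge\eta\theta$.

The less able agents exert at most one, so an effort of two wins with probability at least $r(\eta)$. In equilibrium, almost every agent wins with probability at most $r(0^+)$. Hence
$$\Pi\le2+\eta\theta\big(r(0^+)-r(\eta)\big).$$
Choose $\eta$ with $r(0^+)-r(\eta)<\rho/2$ and let $\theta\to\infty$. Again $\rho\Pi^*-\Pi$ is unbounded. ∎

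### A.5. Proof of Theorem 3

Measure effort by $c(x)$. Populations become linear and the objective becomes $\psi$. Only distributions with bounded support matter, and on these the change of variable preserves continuity of rules. If $\psi$ is concave, Theorem 1(ii) gives (i).

Conversely, suppose that $\psi''>0$ on some open interval.

**Step 1. An outcome that is never nearly optimal.** Choose $\theta_L<\theta_H$ in that interval. For $p\in[0,1]$, consider the population with masses $kp$, $k(1-p)$ and $1-k$ of abilities $\theta_L$, $\theta_H$ and $\theta_0<\theta_L$. For $t\in[0,1]$, let
$$x_L(t)=t\theta_L,\qquad x_H(t)=t\theta_L+(1-t)\theta_H .$$
Consider the schedule that starts at zero, has slope $1/\theta_L$ up to $x_L(t)$ and slope $1/\theta_H$ from there to $x_H(t)$, and equals one afterwards. It implements the efforts $x_L(t)$, $x_H(t)$ and $0$ within the budget. Hence
$$\Pi^*\ge F_p(t):=kp\,\psi(x_L(t))+k(1-p)\,\psi(x_H(t)).$$

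Both $\psi\circ x_L$ and $\psi\circ x_H$ are strictly convex around some $t_0<1$ close to one. So there is $b>0$, independent of $p$ and $\theta_0$, with $\Pi^*\ge F_p(t_0)+3b$. Choose $\theta_0$ with $\psi(\theta_0)\le b$.

**Step 2. A fixed point.** Let $q$ be continuous and $B>\theta_H$. Define a correspondence on $\Delta([0,B])^3\times[0,1]$ as follows. Given $(\mu_L,\mu_H,\mu_0,p)$, let
$$g=q\big(\cdot,\ kp\mu_L+k(1-p)\mu_H+(1-k)\mu_0\big).$$
Each type selects a distribution over its optimal efforts under $g$. The new $p$ maximizes
$$p\Big[\psi(x_L(t_0))-\int\psi\,d\mu_L\Big].$$
The correspondence has a closed graph and non-empty convex values, on a compact convex subset of a locally convex Hausdorff space. It therefore has a fixed point (Glicksberg, 1952), which is an equilibrium for the population with parameter $p$.

**Step 3. Its payoff.** If $p>0$, then $\int\psi\,d\mu_L\le\psi(x_L(t_0))$.

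If $p<1$, the reverse inequality holds, so type $L$ has an optimal effort $x\ge t_0\theta_L$. It satisfies $g(x)\ge x/\theta_L$. Any optimal effort $y$ of type $H$ then satisfies
$$1-\frac y{\theta_H}\ge g(x)-\frac x{\theta_H}\ge t_0\Big(1-\frac{\theta_L}{\theta_H}\Big),$$
that is, $y\le x_H(t_0)$.

The remaining agents exert at most $\theta_0$. In every case $\Pi\le F_p(t_0)+b\le\Pi^*-2b$, so (i) fails. ∎

### A.6. Proof of Proposition 2

The rule respects the budget because $\lambda\ge1$ and schedules are non-decreasing. By the last statement of Lemma 1 and $\mathbb E\xi=1$, the winning probability is jointly continuous on $[0,B]\times\Delta([0,B])$. So an equilibrium exists.

In an equilibrium $X$, the schedule $g$ has slope $\varphi(u(y))$, where
$$\varphi(v)=\frac v{\alpha+\beta v},\qquad u(y)=\Pr(\lambda X\xi+\delta>y).$$
By (1), $\alpha+\beta k\le\lambda\Pi+2\delta$.

For $x\ge0$ and $t>0$ we have $u(xt)\ge\Pr(X\ge x)\Pr(\lambda\tilde\xi\ge t)$. The function $\varphi$ is concave with $\varphi(0)=0$, and $\varphi(u)$ is bounded and right-continuous. The right derivative of $P_g$ therefore satisfies
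$$P_g'(x)=\mathbb E\big[\xi\,\varphi(u(x\xi))\big]\ge\gamma\,\varphi\big(\Pr(X\ge x)\big).$$
Hence (3) holds for $\gamma\varphi$, which has the same form as $\varphi$ with coefficients $\alpha/\gamma$ and $\beta/\gamma$.

Lemma 3(b) gives the third bound. For any response $\hat X$ to a schedule $h$ with $\mathbb Eh(\hat X)\le k$, Lemmas 2 and 3(a) give $\int_Z\hat u\le Q$. This yields $\mathbb E\hat X\le\Pi+Q$ for ordered populations and $\mathbb E\hat X\le Q$ for linear ones. ∎

### A.7. Proof of Theorem 4

**Part (i).**

**Step 1. Two bounds on the noise.** Rescale performance so that the density $f$ of $\epsilon$ attains its maximum at zero. If $f(t)=f(0)e^{-a}$, log-concavity gives
$$1\ge f(0)|t|\int_0^1e^{-ar}\,dr\ge\frac{f(0)|t|}{1+a}.$$
Hence $f(t)\le f(0)e^{1-f(0)|t|}$, and each tail beyond distance $r$ has mass at most $e^{1-f(0)r}$.

Set $\sigma=\max\{2,1/f(0)\}$ and $K(t)=e^{-|t|/\sigma}$. Then
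$$\Pr(t\le\epsilon\le t+1)\le\frac9\sigma K(t),\qquad\mathbb EK(\epsilon)\ge e^{-3}.\tag{8}$$
The first inequality follows from the density bound if $\sigma=1/f(0)$, and from the tail bound if $\sigma=2$, using $2e^{3/2}<9$. The second follows from Jensen's inequality, because
$$\mathbb E|\epsilon|\le\int_0^\infty\min\{1,2e^{1-r/\sigma}\}\,dr<3\sigma .$$

For any probability measure $\omega$ on $\mathbb R$, the convolution $K*\omega$ has integral $2\sigma$, and its logarithm is $1/\sigma$-Lipschitz.

**Step 2. The rule.** Given the distribution of $X$, let $Y=X+\delta$ and define
$$\omega(E)=\frac{\mathbb E[Y\,\mathbb I_{\{\log Y\in E\}}]}{\mathbb EY},\qquad W=K*\omega,\qquad g(y)=\frac k{2\sigma}\int_{-\infty}^{\log y}W(w)\,dw .$$
Since $g\le k$, the budget is respected. The schedule is continuous, and it varies continuously in the supremum norm on $\Delta([0,B])$. So equilibria exist.

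Put $\kappa=k/(2e^3)$. By (8), for $x>0$,
$$P_g'(x)=\frac k{2\sigma x}\,\mathbb EW(\log x+\epsilon)\ge\frac{\kappa W(\log x)}{\sigma x}.$$
The right side is decreasing in $x$ because $\sigma\ge2$. In equilibrium, therefore,
$$c_I'(X)\ge\frac{\kappa W(\log Y)}{\sigma Y}.\tag{9}$$

**Step 3. Comparison with another schedule.** Let $\hat X$ be a response to $P_h$, conditionally independent of $X$ given $I$. Let $\hat\omega$ be a probability measure dominating the Stieltjes measure of $t\mapsto h(e^t)$, and put $\hat W=K*\hat\omega$. By (8), since $\log2<1$,
$$P_h(x)-P_h(x/2)\le\frac9\sigma\hat W(\log x).$$
If $\hat X\ge2Y$, the agent weakly prefers $\hat X$ to $\hat X/2$, so the left side at $x=\hat X$ is at least $c_I'(X)\hat X/2$. With (9), this gives
$$\frac{\hat X}{\hat W(\log\hat X)}\le\frac{18}\kappa\,\frac Y{W(\log Y)}.\tag{10}$$

The maps $\Psi(w)=w-\log W(w)$ and $\hat\Psi(w)=w-\log\hat W(w)$ have difference quotients in $[1/2,3/2]$. Hence
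$$T(w)=\hat\Psi^{-1}\big(\Psi(w)+\log(18/\kappa)\big)$$
has difference quotients in $[1/3,3]$. Put $G=\hat W\circ T$. Inequality (10) says that
$$\hat X\le e^{T(\log Y)}=\frac{18}\kappa\,Y\,\frac{G(\log Y)}{W(\log Y)} .$$
Taking expectations and including the agents with $\hat X<2Y$,
$$\mathbb E\hat X\le(\Pi+\delta)\Big(2+\frac{18}\kappa\int\frac GW\,d\omega\Big).$$

**Step 4. The integral is bounded.** The function $\log G$ is $3/\sigma$-Lipschitz, and $\int G\,dw\le3\int\hat W\,dw=6\sigma$. Partition $\mathbb R$ into intervals $J$ of length $\sigma$. On each of them,
$$W\ge\omega(J)/e,\qquad G\le\frac{e^3}\sigma\int_JG\,dw .$$
Summing over $J$ gives $\int(G/W)\,d\omega\le6e^4$. Thus $\Pi^*_\xi\le(2+216e^7/k)(\Pi+\delta)$.

**Part (ii).** Below, $C_1,C_2,\dots$ are positive absolute constants.

**Step 1. One performance distribution with many explanations.** Fix an integer $n\ge1$ and $N>0$. Let $\zeta_1,\dots,\zeta_n$ be uniform on $(0,2)$ and let $\Gamma$ be standard normal, all independent. For $j=1,\dots,n$, set
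$$X_j=N\prod_{l\le j}\zeta_l,\qquad\xi_j=e^{\sqrt n\,\Gamma-n/2}\prod_{l>j}\zeta_l .$$
Then $X_j$ is bounded, $\mathbb EX_j=N$ and $\mathbb E\xi_j=1$. The density $f_j$ of $\log\xi_j$ is a convolution of log-concave densities, so it is log-concave. The distribution $\nu$ of $X_j\xi_j$ does not depend on $j$. Let $g=q(\cdot,\nu)$.

The variable $\log\zeta_l$ has mean $\log2-1$ and variance $1$. Under the distribution weighted by $\zeta_l$, it has mean $\log2-1/2$ and variance $1/4$. Put
$$a_j=\mathbb E[X_j\log X_j]/N,\qquad d_j=\mathbb E\log\xi_j,\qquad m_j=a_j+d_j .$$
Then $m_{j+1}-m_j=1/2$. Call an agent *typical* if $|\log X_j-a_j|\le\sqrt n$. By Chebyshev's inequality, typical agents supply at least $3/4$ of aggregate effort.

The variable $(\log\xi_j-d_j)/\sqrt n$ is a standard normal plus an independent centered variable of variance at most one. Applying Chebyshev's inequality to the latter gives
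$$f_j(d_j+r\sqrt n)\le\frac{C_1}{\sqrt n\,(1+r^2)}\ \text{ for all }r,\qquad f_j(d_j+r\sqrt n)\ge\frac1{C_1\sqrt n}\ \text{ for }|r|\le2.\tag{11}$$
Also, $f_j\le1$.

**Step 2. For some $j$, incentives are weak.** Let $\omega$ be the Stieltjes measure of $t\mapsto g(e^t)$. Under noise $\xi_j$,
$$xP_g'(x)=\int f_j(t-\log x)\,d\omega(t)\le1 .$$
If $|\log x-a_j|\le2\sqrt n$, then by (11) this is at most
$$\frac{C_2}{\sqrt n}\int\frac{d\omega(t)}{1+(t-m_j)^2/n}.$$
The points $m_j$ are $1/2$ apart, so these bounds sum over $j$ to at most $C_3$. Fix a $j$ whose bound is at most $C_3/n$, and write $X=X_j$ and $\xi=\xi_j$.

**Step 3. The population.** Define
$$R(x)=\frac1{nx}+\sup_{z\ge x}P_g'(z),$$
and give an agent with effort $X$ the cost function $z\mapsto R(X)(z-X)^+$. Since $R$ is positive and decreasing and $X$ is bounded, this is an ordered population.

Effort up to $X$ is free, and beyond $X$ its marginal cost exceeds $P_g'$. So $X$ is an equilibrium, with $\Pi=N$. For a typical agent, splitting the supremum at $z=e^{\sqrt n}X$ gives
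$$XR(X)\le\frac1n+\frac{C_3}n+e^{-\sqrt n}\le\frac{C_4}n .$$

**Step 4. The informed designer.** Take $h(y)=k\,\mathbb I_{\{y\ge e^{m_j}\}}$, which respects the budget. Since $P_h$ is continuous and strictly increasing, a response $\hat X$ exists. It satisfies $\hat X\ge X$ and $P_h'(\hat X)\le R(X)$.

Consider a typical agent. Either $\hat X>e^{\sqrt n}X$, or $|\log\hat X-a_j|\le2\sqrt n$. In the second case (11) gives
$$\frac k{C_1\sqrt n\,\hat X}\le P_h'(\hat X)\le\frac{C_4}{nX}.$$
In both cases $\hat X\ge k\sqrt n\,X/C_5$. Hence $\Pi^*_\xi\ge3k\sqrt n\,N/(4C_5)$. Choose $n$ so that $\rho\,\Pi^*_\xi\ge2N$, and then take $N>b$. ∎

### A.8. Proof of Proposition 3

Equilibrium efforts lie in $[0,B]$. Let $\tau_n$ be the average over agents of the joint distribution of index and effort. Its first marginal is uniform, so every subsequence has a further subsequence converging weakly to some $\tau$. Let $\mu$ be the effort marginal of $\tau$, and put $g=q_\delta(\cdot,\mu)$.

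Efforts are independent across agents, so along this subsequence the empirical distribution converges to $\mu$ in probability. One agent controls only a mass $1/n$, and $q_\delta$ is uniformly continuous on $[0,B]\times\Delta([0,B])$. Interim winning probabilities therefore converge to $g$, uniformly over agents and over efforts in $[0,B]$.

Define the truncated regret
$$R(i,x)=\min\Big\{1,\ \max_{z\in[0,B]}\big[g(z)-c_i(z)\big]-g(x)+c_i(x)\Big\}.$$
The equilibrium conditions give $\int R\,d\tau_n\to0$.

The function $R$ is bounded, measurable in $i$ and continuous in $x$. By Lusin's theorem applied to $i\mapsto R(i,\cdot)\in C([0,B])$, it is jointly continuous over a compact set of indices of measure arbitrarily close to one. Since the first marginal is fixed, $\int R\,d\tau=\lim\int R\,d\tau_n=0$.

Thus $\tau$ is an equilibrium of the large contest, and the payoffs converge to $\int\pi\,d\mu$. ∎
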